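\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\kk}{\mathbb{K}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\CIM}{CIM}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nb}{ne}

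\begin{document}

\title[Degree Bounds for Characteristic Imset Ideals]{Tight Doubly Exponential Degree Bounds for Characteristic Imset Ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The characteristic imset ideal of a graph $G$ is the toric ideal of a polytope whose vertices are the Markov equivalence classes of directed acyclic graphs with skeleton $G$. Hollering, Johnson, Portakal and Solus gave a quadratic Gr\"obner basis for this ideal when $G$ is a tree. We determine how large the degrees can become for other graphs and for other term orders. Over all graphs on $n$ vertices, the largest degree of a minimal generator is $2^{\Theta(2^n)}$. The lower bound is attained by a planar graph with only two vertices of degree greater than three, and the same estimate holds for the toric ideal of the full characteristic imset polytope. Over triangle-free graphs that are a tree plus one vertex, the largest degree is $2^{\Theta(2^{n/2})}$. Over all trees and all term orders, the largest degree in a reduced Gr\"obner basis is $2^{\Theta(2^{n/3})}$.
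\end{abstract}

\keywords{characteristic imset, toric ideal, Markov degree, Gr\"obner basis, quasi-independence gluing}
\subjclass[2020]{13P10, 13F65, 62R01, 62H22}
\maketitle

\section{Introduction}

A directed acyclic graph (DAG) $\cg$ on $[n]=\{1,\ldots,n\}$ specifies a statistical model, which consists of the densities that factor as
\[
f(x_1,\ldots,x_n)=\prod_{v=1}^n f(x_v\mid x_{\pa(v)}).
\]
Here $\pa(v)$ denotes the set of parents of $v$. DAGs with the same model are \emph{Markov equivalent}, and causal discovery aims to select an equivalence class from data. Studen\'y, Hemmecke and Lindner \cite{SHL} represent each class by a $0/1$-vector $c_\cg$, its \emph{characteristic imset}. This turns score-based causal discovery into a linear program over the convex hull $\CIM_n$ of these vectors.

The DAGs with a given skeleton $G$ span a face $\CIM_G$ of this polytope \cite{LRSa}. When $G$ is a tree, the edges of $\CIM_G$ are described in \cite{LRSb} and its defining inequalities in \cite{HJS}. Faces given by a bound on the in-degree are studied in \cite{CHP}. Hollering, Johnson, Portakal and Solus \cite{HJPS} introduced the toric ideal $I_G$ of $\CIM_G$, together with an operation on ideals called \emph{quasi-independence gluing}. Their main application \cite[Corollary 4.7]{HJPS} states that for every tree $T$ there is a weight vector for which $I_T$ has a Gr\"obner basis of square-free quadrics. They also obtained partial results for cycles. A different toric ideal, whose variables are parent sets rather than equivalence classes, is studied in \cite{JS}.

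Their theorem restricts both the graph and the weight vector. In this paper we measure the cost of relaxing either restriction. We use three invariants.

\begin{definition}
For a homogeneous ideal $I$, let $\mu(I)$ be the largest degree of a minimal generator. The \emph{degree} of a Gr\"obner basis is the largest degree of its elements. Let $\gamma(I)$ and $\Gamma(I)$ be the minimum and the maximum, over all term orders, of the degree of the reduced Gr\"obner basis of $I$. All three invariants are $0$ for the zero ideal.
\end{definition}

Thus $\mu\leq\gamma\leq\Gamma$, and the theorem for trees gives $\gamma(I_T)\leq 2$. Our main result determines the worst case of $\mu$ and $\gamma$ up to a constant factor in the exponent. We write $I_n$ for the toric ideal of $\CIM_n$.

\begin{theorem}\label{thm:main}
There is an absolute constant $\varepsilon>0$ such that the following hold.
\begin{enumerate}
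\item If $I=I_n$, or $I=I_G$ for a graph $G$ on $n$ vertices, then $\gamma(I)\leq n^2\,9^n\,4^{2^n}$.
\item For every $n\geq 43$ there is a planar graph $B_n$ on $n$ vertices, only two of which have degree greater than three, such that $\mu(I_n)\geq\mu(I_{B_n})\geq 2^{\varepsilon 2^n}$.
\end{enumerate}
Hence $\mu(I_n)$, $\gamma(I_n)$, and the maxima of $\mu(I_G)$ and $\gamma(I_G)$ over graphs on $n$ vertices are all $2^{\Theta(2^n)}$.
\end{theorem}

The constant $\varepsilon$ that we obtain is very small, and we do not try to optimize it. Doubly exponential degrees already appear when a single vertex is added to a tree.

\begin{theorem}\label{thm:apex}
Over the triangle-free graphs $G$ on $n$ vertices that become a tree after the deletion of one vertex, the maximum of each of $\mu(I_G)$, $\gamma(I_G)$ and $\Gamma(I_G)$ is $2^{\Theta(2^{n/2})}$.
\end{theorem}

They appear for trees themselves once the term order is arbitrary. In that case the relevant parameter is the third largest vertex degree.

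\begin{theorem}\label{thm:tree}
The maximum of $\Gamma(I_T)$ over trees $T$ on $n$ vertices is $2^{\Theta(2^{n/3})}$. If the vertex degrees of such a tree are $d_1\geq d_2\geq\cdots$ and $d_3\geq5$, then $\log_2\log_2\Gamma(I_T)=d_3+O(\log n)$.
\end{theorem}

We know of no published lower bound for these invariants that grows with $n$. The general determinantal bound \cite[Chapter 4]{Stu} gives the upper bound $2^{O(2^n\log n)}$, and we remove the logarithm by passing to flows on the Boolean lattice. Toric ideals of three-way tables and of hypergraphs are known to be arbitrarily complicated \cite{DO,PTV}, and our lower bounds start from a doubling system of the kind used by De Loera and Onn \cite{DO}. The main work is to realize $\Omega(2^n)$ doubling steps on a face of $\CIM_G$ when $G$ has only $n$ vertices.

Section~\ref{sec:prelim} collects the tools that we need. Section~\ref{sec:upper} proves the upper bound in Theorem~\ref{thm:main}, and Section~\ref{sec:planar} proves the lower bound. Theorems~\ref{thm:apex} and~\ref{thm:tree} are proved in Section~\ref{sec:trees}. Section~\ref{sec:future} gives a consequence for quasi-independence gluing and some open problems.

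\section{Preliminaries}\label{sec:prelim}

\subsection{Characteristic Imsets and Parent Sets}
We write $U+v$ for $U\cup\{v\}$, $\nb(v)$ for the set of neighbors of $v$, and $\ind[\,\cdot\,]$ for the indicator of a statement.

\begin{definition}
The \emph{characteristic imset} of a DAG $\cg$ has one coordinate for each set $U$ of at least two vertices, namely
\[
c_\cg(U)=\ind[\,U\setminus\{v\}\subseteq\pa(v)\text{ for some }v\in U\,].
\]
For a set $\cc$ of characteristic imsets and a field $\kk$, let $I(\cc)\subseteq\kk[z_c: c\in\cc]$ be the kernel of $z_c\mapsto t_0t^c$. The imsets of all DAGs on $[n]$ give the ideal $I_n$, and those of the DAGs with skeleton $G$ give the ideal $I_G$.
\end{definition}

The homogenizing variable $t_0$ does not affect $I_G$ when $G$ has an edge, so this agrees with \cite{HJPS}. By acyclicity, at most one $v\in U$ satisfies $U\setminus\{v\}\subseteq\pa(v)$, and exactly one does if $U$ is a clique of the skeleton. We call a function on a set of DAGs \emph{linear} if it is an affine-linear function of $c=c_\cg$. The following use of M\"obius inversion is standard; compare \cite[Lemma 5.3]{HJS}.

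\begin{lemma}\label{lem:mobius}
Let $C\subseteq\nb(v)$ be an independent set of $G$, and let $S\subseteq C$ with $|S|\geq2$. On the DAGs with skeleton $G$ we have $c(S+v)=\ind[S\subseteq\pa(v)]$, and the function $\ind[\pa(v)\cap C=S]$ is linear.
\end{lemma}

\begin{proof}
The only vertex of $S+v$ that is adjacent to all the others is $v$, which gives the first claim. It follows that $\ind[\pa(v)\cap C=S]=\sum_{S\subseteq U\subseteq C}(-1)^{|U\setminus S|}c(U+v)$.
\end{proof}

Suppose that $G$ is triangle-free. The \emph{state} of a vertex $v$ in a DAG with skeleton $G$ is $\pa(v)$ if $|\pa(v)|\geq2$, and is the symbol $*$ otherwise. By Lemma~\ref{lem:mobius}, the indicator of each state is linear. Conversely, $c(U)$ is constant for $|U|=2$ and is a sum of such indicators for $|U|\geq3$. So $I_G$ is the toric ideal of the \emph{state matrix} of $G$. This $0/1$-matrix has a column for each imset and a row for each state of each vertex, and its entries are the values of the indicators.

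\subsection{Faces, Circuits, and Primitive Vectors}
Our lower bounds on $\mu$ use the following well-known fact; see \cite{OHH}.

\begin{lemma}\label{lem:face}
If $F$ is a face of the convex hull of $\cc$, then $\mu(I(\cc))\geq\mu(I(\cc\cap F))$. In particular, if the integer affine relations among the points of $\cc\cap F$ are the multiples of one vector $g\neq0$, then $\mu(I(\cc))\geq\|g\|_1/2$.
\end{lemma}

\begin{proof}
If one term of a binomial $z^u-z^{u'}\in I(\cc)$ involves only variables from $F$, then so does the other. Setting the remaining variables to zero therefore maps generators of $I(\cc)$ to generators of $I(\cc\cap F)$. In the special case, $I(\cc\cap F)$ is generated by $z^{g^+}-z^{g^-}$, where $g^+$ and $g^-$ are the positive and negative parts of $g$.
\end{proof}

We will construct faces in steps. Each step imposes equality in a linear inequality that is valid on the previous face. For example, we may prescribe the value of any linear function that takes only the values $0$ and $1$.

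Let $M$ be an integer matrix. A sum of vectors is \emph{conformal} if no two summands have opposite signs in any coordinate. A nonzero $g\in\ker_\zz M$ is \emph{primitive} if it is not a conformal sum of two nonzero vectors of $\ker_\zz M$. It is a \emph{circuit} if its support is minimal and its entries have no common factor.

\begin{lemma}[{\cite[Chapter 4]{Stu}}]\label{lem:graver}
Let $M$ be an integer matrix with $q$ columns, all of whose minors have absolute value at most $\Delta\geq1$.
\begin{enumerate}
\item Every vector of $\ker_\zz M$ is a conformal sum of primitive vectors.
\item Every primitive vector $g$ satisfies $\|g\|_1\leq q^2\Delta$.
\item Every element of a reduced Gr\"obner basis of the toric ideal of $M$ is the binomial of a primitive vector. The binomial of each circuit belongs, up to sign, to some reduced Gr\"obner basis.
\end{enumerate}
\end{lemma}

Part (2) is the estimate in the proof of \cite[Theorem 4.7]{Stu}. The entries of a circuit are bounded by $\Delta$, and a primitive vector is a combination of at most $q$ circuits with coefficients in $[0,1]$.

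\subsection{A Doubling System}
All three lower bounds come from one system of equations.

\begin{definition}\label{def:doubling}
Let $N\geq1$ and $\Omega=[N]\times\{0,\ldots,5\}$. We call $\{i\}\times\{0,\ldots,5\}$ the $i$th \emph{cell}. Define three partitions of $\Omega$ by listing their blocks:
\begin{align*}
\Pi_1:&\quad \{i\}\times\{0,1\},\quad\{i\}\times\{2,3\},\quad\{i\}\times\{4,5\}\qquad(i\in[N]),\\
\Pi_2:&\quad \{i\}\times\{1,2\},\quad\{i\}\times\{3,4\},\quad\{i\}\times\{5,0\}\qquad(i\in[N]),\\
\Pi_0:&\quad \{(i,2),(i,4),(i+1,1)\},\quad\{(i,3),(i,5),(i+1,0)\}\qquad(1\leq i<N),\\
&\quad \{1\}\times\{0,1\},\quad\{N\}\times\{2,3,4,5\}.
\end{align*}
For $\omega\in\Omega$, let $\beta_k(\omega)$ be the block of $\Pi_k$ containing $\omega$. Let $\tau(i,j)=(-1)^j2^{i-1}$.
\end{definition}

The partitions $\Pi_0,\Pi_1,\Pi_2$ have $2N$, $3N$ and $3N$ blocks. Also $\sum_\omega\tau(\omega)=0$ and $\|\tau\|_1=6(2^N-1)$.

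\begin{lemma}\label{lem:doubling}
A vector $t\in\zz^\Omega$ sums to zero on every block of $\Pi_0$, $\Pi_1$ and $\Pi_2$ if and only if it is an integer multiple of $\tau$.
\end{lemma}

\begin{proof}
The equations from $\Pi_1$ and $\Pi_2$ say that $t(i,j)=(-1)^jt_i$ for some integers $t_i$. Given this, the last two blocks of $\Pi_0$ impose no condition, and the other blocks say that $t_{i+1}=2t_i$.
\end{proof}

To fit many cells on few vertices we use snake-in-the-box codes. We regard the $m$-cube as the graph on the subsets of an $m$-element set in which two subsets are adjacent when they differ in one element.

\begin{theorem}[{\cite{Woj}; see also \cite{AK}}]\label{thm:snake}
There is an absolute constant $\lambda>0$ such that, for every $m\geq2$, the $m$-cube contains an induced path with at least $\lambda2^m$ vertices.
\end{theorem}

The cited papers construct induced cycles, and deleting a vertex gives the path.

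\section{Gr\"obner Bases via Flows on the Boolean Lattice}\label{sec:upper}

In this section we prove Theorem~\ref{thm:main}(1). We represent a DAG with a topological order by a path in the Boolean lattice, as in dynamic programming algorithms for structure learning \cite{YM}. We then lift binomials from flows to paths. Such lifting along a monomial map is in the spirit of \cite{Sul,HJPS}, and the quadrics that exchange the tails of two paths are familiar from ranking models \cite{SW}.

Let $\delta_S$, for $S\subseteq[n]$, be the standard basis of $\zz^{2^n}$. Up to conventions, the \emph{standard imset} of a DAG is
\[
s_\cg=\sum_{v\in[n]}\bigl(\delta_{\pa(v)+v}-\delta_{\pa(v)}\bigr).
\]
The sum $\sum_{S\supseteq U}s_\cg(S)$ counts the $v\in U$ with $U\setminus\{v\}\subseteq\pa(v)$. It equals $c_\cg(U)$ for $|U|\geq2$ and $|U|$ for $|U|\leq1$. By M\"obius inversion, the vectors $s_\cg$ and the vectors $(1,c_\cg)$ satisfy the same linear relations.

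\begin{definition}
An \emph{arc} is a triple $(S,v,P)$ with $P\subseteq S\subseteq[n]$ and $v\in[n]\setminus S$. It is directed from the node $S$ to the node $S+v$. When $I=I_G$ we keep only the arcs with $P=S\cap\nb(v)$, and when $I=I_n$ we keep all of them. Let $\mathcal{E}$ be the resulting set. A \emph{route} is a directed path from $\emptyset$ to $[n]$ with arcs in $\mathcal{E}$.
\end{definition}

A route has one arc $(S,v,P)$ for each $v$, and it defines a DAG by $\pa(v)=P$. The DAGs obtained in this way are exactly those used to define $I$. Let $M$ be the matrix whose column for the arc $(S,v,P)$ is
\[
(\delta_{S+v}-\delta_S,\ \delta_{P+v}-\delta_P)\in\zz^{2^n}\oplus\zz^{2^n}.
\]
It has $2^{n+1}$ rows and at most $n3^n$ columns, each of Euclidean length $2$. By Hadamard's inequality its minors are at most $4^{2^n}$ in absolute value. Lemma~\ref{lem:graver} then shows that every primitive vector $g$ of $M$ satisfies
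\[
\|g\|_1\leq\Lambda:=n^2\,9^n\,4^{2^n}.
\]

Introduce a variable $x_\pi$ for each route $\pi$. The \emph{flow} $f(m)\in\nn^{\mathcal{E}}$ of a monomial $m$ counts how often each arc is used by the factors of $m$. Call $m$ and $m'$ \emph{equivalent} if $Mf(m)=Mf(m')$. This means that they have the same degree and the same sum of standard imsets.

Fix a term order $<$ on $\nn^{\mathcal{E}}$. Fix also a total order on $\mathcal{E}$, and order the routes lexicographically by their sequences of arcs. Set $m'\prec m$ if either
\begin{enumerate}
\item $f(m')<f(m)$, or
\item $f(m')=f(m)$, and the least route on which the exponents differ has the larger exponent in $m'$.
\end{enumerate}
This is a total order, it is compatible with multiplication, and its least element is $1$. So it is a term order. Call a monomial \emph{reducible} if it is equivalent to a smaller monomial.

\begin{lemma}\label{lem:reducible}
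Every reducible monomial has a reducible divisor of degree at most $\Lambda$.
\end{lemma}

\begin{proof}
Let $m'\prec m$ be equivalent. Suppose first that $f(m')<f(m)$. Write $f(m')-f(m)$ as a conformal sum of primitive vectors of $M$. Since $<$ is a term order, some summand $g$ has $g^+<g^-$. By conformality, $g^-\leq f(m)$ entrywise. For each arc $e$, choose $g^-(e)$ factors of $m$ that use $e$. The factors chosen at least once form a divisor $m_0$ of degree at most $\|g^-\|_1\leq\Lambda$, and $f(m_0)\geq g^-$ entrywise.

The vector $f(m_0)+g$ is nonnegative and has the same image under $M$ as $f(m_0)$. By the first block of rows of $M$, it is an integer flow from $\emptyset$ to $[n]$. The network is acyclic, so this flow is a sum of routes, and it equals $f(m_0')$ for some monomial $m_0'$. Then $m_0'$ is equivalent to $m_0$, and $m_0'\prec m_0$ because $g^+<g^-$.

Now suppose that $f(m')=f(m)$. After cancelling common factors we may assume that $m$ and $m'$ are coprime. Let $\sigma$ be the least route in $m'$ and $\pi$ the least route in $m$. Since $m'\prec m$, the route $\sigma$ precedes $\pi$. So the two routes agree up to a node $S$, from which $\sigma$ takes an arc $e$ that is smaller than the arc taken by $\pi$. The flows are equal, so some route $\pi'\neq\pi$ in $m$ uses $e$. Exchange the parts of $\pi$ and $\pi'$ after $S$. This preserves the flow, and one of the new routes precedes $\pi$, hence also $\pi'$. Therefore $x_\pi x_{\pi'}$ is reducible.
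\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Identify each variable $z_c$ with the $\prec$-least variable $x_\pi$ among the routes whose DAG has characteristic imset $c$. Then $\prec$ restricts to a term order on $\kk[z]$. Two monomials of $\kk[z]$ are equivalent exactly when their difference lies in $I$. Replacing each $x_\pi$ in a monomial by the corresponding $z_c$ gives an equivalent monomial that is no larger. Hence a monomial of $\kk[z]$ lies in the initial ideal of $I$ if and only if it is reducible. By Lemma~\ref{lem:reducible}, this initial ideal is generated in degree at most $\Lambda$.
\end{proof}

\section{Characteristic Imset Ideals of Planar Graphs}\label{sec:planar}

In this section we prove Theorem~\ref{thm:main}(2). The graph is a book of triangles with one additional vertex.

\begin{definition}
The graph $B_n$ has vertices $a$, $b$, $y$ and a set $C$ of $n-3$ further vertices, two of which are named $w$ and $w'$. Its edges are $a-b$, $y-w$, $y-w'$, and $a-x$ and $b-x$ for all $x\in C$.
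\end{definition}

To draw $B_n$ in the plane, draw the paths $a-x-b$ side by side with $w$ next to $w'$, and place $y$ between these two. Only $a$ and $b$ can have degree greater than three.

For a DAG with skeleton $B_n$, put $A_a=\pa(a)\cap C$ and $A_b=\pa(b)\cap C$. If $a\to b$, then $A_a\subseteq A_b$ by acyclicity, and symmetrically if $b\to a$. Let $A_-$ be the smaller and $A_+$ the larger of the two sets. For $S\subseteq C$ with $|S|\geq2$ and $o\in\{a,b,-,+\}$, put $p_o(S)=\ind[A_o=S]$. Let $W=\{a,b,w,w',y\}$.

\begin{lemma}\label{lem:coordinates}
The functions $p_a(S)$, $p_b(S)$, $p_+(S)$ and $p_-(S)$ are linear. Each coordinate $c(U)$ is constant, or is a sum of functions $p_a(S)$, $p_b(S)$, $p_+(S)$, or depends only on the DAG induced on $W$.
\end{lemma}

\begin{proof}
Let $S\subseteq C$ with $|S|\geq2$. Since $C$ is independent,
\[
c(S+a)=\ind[S\subseteq A_a],\qquad c(S+b)=\ind[S\subseteq A_b],\qquad c(S+a+b)=\ind[S\subseteq A_+].
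\]
For the last equation, note that only the head of the edge $a-b$ can have the rest of $S+a+b$ as parents. M\"obius inversion shows that $p_a$, $p_b$ and $p_+$ are linear, and $p_-=p_a+p_b-p_+$. The displayed coordinates are sums of these functions. Every other set $U$ with $y\notin U$ is a clique or an independent set, so $c(U)$ is constant. If $y\in U$ and some vertex of $U$ is adjacent to all the others, then that vertex is $y$, $w$ or $w'$, and so $U\subseteq W$.
\end{proof}

We now encode the doubling system by subsets of $C$. Let $n\geq43$ and write
\[
C=D\sqcup L\sqcup L'\sqcup\{w,w'\},\qquad |L|=|L'|=18,\qquad|D|=n-41.
\]
By Theorem~\ref{thm:snake} there is an induced path $S_1,\ldots,S_N$ in the cube of subsets of $D$, with $N\geq\lambda2^{n-41}$. We use Definition~\ref{def:doubling} with this $N$. For $\omega=(i,j)$ let $S_\omega=S_i$, and for a block $\beta$ let $S_\beta=\bigcap_{\omega\in\beta}S_\omega$. A block lies in one cell or in two consecutive cells. Hence $S_\beta=S_\omega$ for some $\omega\in\beta$, and $|S_\beta|\geq|S_\omega|-1$ for all $\omega\in\beta$.

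Identify $L$ with $(\zz/3\zz)\times\{0,\ldots,5\}$ and define $\chi:\Omega\to L$ by $\chi(i,j)=(i\bmod 3,\,j)$. Let $\chi':\Omega\to L'$ be a second copy of this map. Define
\begin{align*}
X_\beta&=S_\beta\cup\bigl(L'\setminus\chi'(\beta)\bigr)&&(\beta\in\Pi_0),\\
Y_\omega&=S_\omega\cup\{\chi(\omega)\}\cup\bigl(L'\setminus\{\chi'(\omega)\}\bigr)\cup\{w\}&&(\omega\in\Omega),\\
Z_\beta&=S_\beta\cup\chi(\beta)\cup L'\cup\{w,w'\}&&(\beta\in\Pi_1\cup\Pi_2).
\end{align*}
Each of these sets has at least two elements. Let $\cx$, $\cy$ and $\cz$ be the three families, and let $\cz_k=\{Z_\beta:\beta\in\Pi_k\}$.

\begin{lemma}\label{lem:inclusions}
The sets $X_\beta$, $Y_\omega$ and $Z_\beta$ are pairwise distinct. For $\omega\in\Omega$ the following hold.
\begin{enumerate}
\item Let $\beta\in\Pi_0$. If $\omega\in\beta$, then $X_\beta\subseteq Y_\omega$. If $\omega\notin\beta$ and $X_\beta\subseteq Y_\omega$, then $|S_\beta|<|S_{\beta_0(\omega)}|$.
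\item Let $\beta\in\Pi_1\cup\Pi_2$. If $\omega\in\beta$, then $Y_\omega\subseteq Z_\beta$ and $S_\beta=S_\omega$. If $\omega\notin\beta$ and $Y_\omega\subseteq Z_\beta$, then $|S_\beta|>|S_\omega|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims for $\omega\in\beta$ follow from the definitions. Write $\omega=(i,j)$.

For (1), suppose that $X_\beta\subseteq Y_\omega$ and $|S_\beta|\geq|S_{\beta_0(\omega)}|$. We have $S_\beta=S_k$ for a cell $k$ that meets $\beta$. Then $S_k\subseteq S_i$ and $|S_k|\geq|S_i|-1$, so $S_k$ and $S_i$ are equal or adjacent in the cube. The path is induced, so $|k-i|\leq1$. Comparing the parts in $L'$ gives $\chi'(\omega)\in\chi'(\beta)$. Thus $\beta$ contains an element $(i',j)$ with $i'\equiv i\pmod3$. Since $|i'-k|\leq1$, we have $|i'-i|\leq2$. So $i'=i$ and $\omega\in\beta$.

For (2), suppose that $Y_\omega\subseteq Z_\beta$ and $|S_\beta|\leq|S_\omega|$. Then $S_\beta=S_i$, so $\beta$ lies in cell $i$. Comparing the parts in $L$ gives $\chi(\omega)\in\chi(\beta)$, and hence $\omega\in\beta$.

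The three families have different intersections with $\{w,w'\}$. The index of $Y_\omega$ or $Z_\beta$ can be read from its parts in $D$ and $L$. Finally, if $X_\beta=X_{\beta'}$, then (1) applied to any $\omega\in\beta'$ gives $\omega\in\beta$, so $\beta=\beta'$.
\end{proof}

For each $\omega\in\Omega$ we define four orientations of $B_n$ by the following table.
\[
\begin{array}{c|cccc}
&A_a&A_b&\text{edge }a-b&\text{edges at }y\\\hline
\cg_1(\omega)&X_{\beta_0(\omega)}&Y_\omega&a\to b&w\leftarrow y\to w'\\
\cg_2(\omega)&Y_\omega&X_{\beta_0(\omega)}&b\to a&w\leftarrow y\to w'\\
\cg_3(\omega)&Z_{\beta_1(\omega)}&Y_\omega&b\to a&w\to y\leftarrow w'\\
\cg_4(\omega)&Y_\omega&Z_{\beta_2(\omega)}&a\to b&w\to y\leftarrow w'
\end{array}
\]
They are acyclic. Indeed, $y$ is a source or a sink, and the other vertices have the topological order consisting of $A_-$, the tail of $a-b$, $A_+\setminus A_-$, the head of $a-b$, and $C\setminus A_+$.

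\begin{proposition}\label{prop:planarface}
The imsets of the DAGs $\cg_k(\omega)$ are the vertices of a face of $\CIM_{B_n}$.
\end{proposition}

\begin{proof}
We cut out the face in five steps. The table shows that every $\cg_k(\omega)$ satisfies each condition that we impose.

\emph{Step 1.} Require that
\[
A_-\in\cx\cup\cy,\qquad A_+\in\cy\cup\cz,\qquad A_a\notin\cz_2,\qquad A_b\notin\cz_1.
\]
By Lemma~\ref{lem:coordinates} the indicator of each condition is linear, so this defines a face. On it we have $w\in A_+$ and $w'\notin A_-$. Consider the linear functions $\xi=\ind[A_-\in\cx]$ and $\xi'=\ind[A_+\in\cz]$. The vertex $w$ has exactly $\xi$ parents in $\{a,b\}$, and $w'$ has exactly $2-\xi'$.

\emph{Step 2.} The function
\[
c(\{y,a,w\})+c(\{y,b,w\})-2c(\{y,a,b,w\})
\]
is the indicator that $y\to w$ and that $w$ has exactly one parent in $\{a,b\}$. It is therefore at most $\xi$, and we impose equality. From now on, $\xi=1$ implies $y\to w$.

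\emph{Step 3.} We have
\[
c(\{w,y,w'\})+c(\{y,a,b,w'\})\leq1,
\]
because the first term requires $w'\to y$ and the second requires $y\to w'$. We impose equality. If $\xi'=1$, the second term vanishes. Then $w\to y\leftarrow w'$, and so $\xi=0$ by Step 2. If $\xi=1$, then $y\to w$ and the first term vanishes, so $y\to w'$.

\emph{Step 4.} By Step 3 the inequality $\xi+\xi'\leq1$ is now valid, and we impose equality. Each remaining DAG is of one of two types:
\begin{enumerate}
\item[(I)] $A_-\in\cx$, $A_+\in\cy$, and $y$ is a source;
\item[(II)] $A_-\in\cy$, $A_+\in\cz$, and $y$ is a sink.
\end{enumerate}

\emph{Step 5.} Consider the linear functions
\begin{align*}
\Phi_1&=\sum_{\omega\in\Omega}|S_{\beta_0(\omega)}|\,p_+(Y_\omega)-\sum_{\beta\in\Pi_0}|S_\beta|\,p_-(X_\beta),\\
\Phi_2&=\sum_{\beta\in\Pi_1\cup\Pi_2}|S_\beta|\,p_+(Z_\beta)-\sum_{\omega\in\Omega}|S_\omega|\,p_-(Y_\omega).
\end{align*}
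The first vanishes on type (II) and the second on type (I). Suppose that $(A_-,A_+)=(X_\beta,Y_\omega)$. Since $A_-\subseteq A_+$, Lemma~\ref{lem:inclusions}(1) gives $\Phi_1\geq0$, with equality if and only if $\omega\in\beta$. If $(A_-,A_+)=(Y_\omega,Z_\beta)$, then Lemma~\ref{lem:inclusions}(2) gives the same conclusion for $\Phi_2$. We impose $\Phi_1=\Phi_2=0$.

In view of the last two conditions in Step 1, the pairs $(A_a,A_b)$ that remain are those in the table. Such a pair determines the DAG. The edge $a-b$ points to the vertex with the larger set, and the edges at $y$ are given by the type.
\end{proof}

\begin{theorem}\label{thm:planar}
With $n$ and $N$ as above, $\mu(I_{B_n})\geq12(2^N-1)$.
\end{theorem}

\begin{proof}
Let $g$ be an integer affine relation among the vertices of the face in Proposition~\ref{prop:planarface}, and let $g_k(\omega)$ be the coefficient of $\cg_k(\omega)$. Applying $p_+(Y_\omega)$, $p_b(Y_\omega)$ and $p_a(Y_\omega)$ gives
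\[
g_1(\omega)+g_2(\omega)=0,\qquad g_1(\omega)+g_3(\omega)=0,\qquad g_2(\omega)+g_4(\omega)=0.
\]
Hence $g=(t,-t,-t,t)$ for some $t\in\zz^\Omega$. The other functions $p_a(S)$, $p_b(S)$, $p_+(S)$ that do not vanish on the face are
\begin{itemize}
\item $p_a(X_\beta)$ and $p_b(X_\beta)$ for $\beta\in\Pi_0$,
\item $p_a(Z_\beta)$ and $p_+(Z_\beta)$ for $\beta\in\Pi_1$,
\item $p_b(Z_\beta)$ and $p_+(Z_\beta)$ for $\beta\in\Pi_2$.
\end{itemize}
Each of them gives the equation $\sum_{\omega\in\beta}t(\omega)=0$. By Lemma~\ref{lem:doubling}, $t$ is a multiple of $\tau$.

Conversely, $(\tau,-\tau,-\tau,\tau)$ satisfies all of these equations. By Lemma~\ref{lem:coordinates}, it remains to check the functions that are constant or depend only on the DAG induced on $W$. The value of such a function at $\cg_k(\omega)$ depends only on $k$, so its equation follows from $\sum_\omega\tau(\omega)=0$. The relations are therefore exactly the multiples of $(\tau,-\tau,-\tau,\tau)$. Lemma~\ref{lem:face} gives $\mu(I_{B_n})\geq2\|\tau\|_1$.
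\end{proof}

We have $12(2^N-1)\geq2^N$, and $\mu(I_n)\geq\mu(I_{B_n})$ because $\CIM_{B_n}$ is a face of $\CIM_n$. This completes the proof of Theorem~\ref{thm:main}, with $\varepsilon=2^{-41}\lambda$.

\section{Trees and Trees with One Additional Vertex}\label{sec:trees}

In this section we prove Theorems~\ref{thm:apex} and~\ref{thm:tree}. We start with the two constructions, and then give an upper bound that matches both.

\begin{proposition}\label{prop:treelower}
Let $T$ be a tree with three vertices of degree at least $d\geq5$, and let $N=\lfloor2^{d-3}/3\rfloor$. Then $\Gamma(I_T)\geq3(2^N-1)$.
\end{proposition}

\begin{proof}
Call the three vertices $u_0,u_1,u_2$, and orient $T$ away from a leaf. Each $u_k$ has one parent and a set $F_k$ of $d-3$ children outside $\{u_0,u_1,u_2\}$. Given subsets $P_k\subseteq F_k$, reverse the edges from $u_k$ to $P_k$ for $k=0,1,2$. In the resulting DAG, the parents of $u_k$ are its original parent and the elements of $P_k$. So the state of $u_k$ depends only on $P_k$, and it determines $P_k$. Every other vertex has state $*$.

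The partition $\Pi_k$ has at most $3N\leq2^{d-3}$ blocks, so we can label its blocks by distinct subsets of $F_k$. To $\omega\in\Omega$ assign the DAG in which each $P_k$ is the label of $\beta_k(\omega)$. This gives $6N$ distinct columns of the state matrix, since $\beta_1(\omega)\cap\beta_2(\omega)=\{\omega\}$. By Lemma~\ref{lem:doubling}, the integer relations among these columns are the multiples of $\tau$. Thus $\tau$ is a circuit whose binomial has degree $3(2^N-1)$, and Lemma~\ref{lem:graver}(3) applies.
\end{proof}

A circuit need not be a minimal generator. One more vertex lets us double each column, as in a Lawrence lifting \cite[Chapter 7]{Stu}, and place the resulting circuit on a face.

\begin{definition}
Let $n\geq16$ and $m=\lfloor(n-10)/2\rfloor$. The bipartite graph $H_n$ has three vertices $h,b,b'$ on one side. The other side is $D\sqcup D'\sqcup\{\ell_0,\ldots,\ell_5\}\sqcup\{y\}$, where $|D|=m$ and $|D'|=n-10-m$. The vertices of $D$ and the $\ell_j$ are adjacent to $h$ and $b$. The vertices of $D'$ are adjacent to $h$ and $b'$. The vertex $y$ is adjacent to $b$ and $b'$.
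\end{definition}

Deleting $h$ leaves a tree, namely the path $b-y-b'$ with leaves attached at both ends.

\begin{proposition}\label{prop:apexlower}
With $N=2^{m-3}$ we have $\mu(I_{H_n})\geq6(2^N-1)$.
\end{proposition}

\begin{proof}
Choose distinct sets $E_i\subseteq D$ for $i\in[N]$ and distinct sets $E'_\beta\subseteq D'$ for $\beta\in\Pi_0$, all of size at least two. This is possible because $2N=2^{m-2}$. By Lemma~\ref{lem:mobius}, the following conditions define a face of $\CIM_{H_n}$.
\begin{enumerate}
\item For some $\omega=(i,j)\in\Omega$ we have $\pa(h)=E_i\cup\{\ell_j\}\cup E'_{\beta_0(\omega)}$.
\item For some block $\beta=\{i'\}\times J$ of $\Pi_1$ or $\Pi_2$, the set $\pa(b)$ consists of $E_{i'}\cup\{\ell_{j'}:j'\in J\}$, together with $y$ if $\beta\in\Pi_1$.
\item For some $\beta'\in\Pi_0$ we have $\pa(b')\setminus\{y\}=E'_{\beta'}$.
\end{enumerate}
Let $x\in D\cup D'\cup\{y\}$ have neighbors $u$ and $u'$. On this face the function
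\[
\ind[x\to u]+\ind[x\to u']+2c(\{u,x,u'\})
\]
is linear. It equals $2$ if $x$ is a source or a sink, and $1$ otherwise. Let $F$ be the smaller face on which every such $x$ is a source or a sink.

On $F$ we have $i'=i$ and $\beta'=\beta_0(\omega)$, and $y\in\pa(b')$ if and only if $\beta\in\Pi_1$. Moreover $j\in J$, since otherwise any $j'\in J$ would give the directed cycle $b\to\ell_j\to h\to\ell_{j'}\to b$. So $\beta=\beta_k(\omega)$ for some $k\in\{1,2\}$, and the pair $(\omega,k)$ determines the DAG. Conversely, in the orientation given by any pair $(\omega,k)$, only one vertex outside $\{h,b,b'\}$ is neither a source nor a sink. A directed cycle would contain at least two such vertices. Hence every pair gives a vertex of $F$.

We compute the relations $g(\omega,k)$ on $F$ from the state matrix. The rows of $h$ say that $g(\omega,1)+g(\omega,2)=0$, so $g=(t,-t)$. The rows of $b$ then say that $t$ sums to zero on the blocks of $\Pi_1$ and $\Pi_2$, and the rows of $b'$ say the same for $\Pi_0$. On $F$, a vertex of $D'$ is a sink exactly when it is not a parent of $b'$, and any other vertex outside $\{h,b,b'\}$ is a sink exactly when it is not a parent of $b$. These vertices have degree two, so their rows are sums of rows of $b$ or $b'$. By Lemma~\ref{lem:doubling} the relations are the multiples of $(\tau,-\tau)$, and Lemma~\ref{lem:face} gives the bound.
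\end{proof}

\begin{example}
The graph $H_{30}$ has $m=10$ and $N=128$, so every generating set of its ideal contains a polynomial of degree at least $6(2^{128}-1)$. A tree with exactly three non-leaf vertices, each of degree $12$, has $35$ vertices. By Proposition~\ref{prop:treelower}, its ideal has a reduced Gr\"obner basis of degree at least $3(2^{170}-1)$.
\end{example}

Both constructions use three vertices of large degree. The next bound shows that this is necessary for triangle-free graphs.

\begin{proposition}\label{prop:trianglefree}
Let $G$ be a triangle-free graph with vertices $v_1,\ldots,v_n$, listed in any order. Put $r_i=2^{\deg v_i}$ and $R=r_2+\cdots+r_n$. Then
\[
\Gamma(I_G)\leq(n!)^2\prod_{i=3}^n\Bigl(1+\frac{2R}{r_i}\Bigr)^{r_i}.
\]
\end{proposition}

\begin{proof}
The state matrix has at most $n!$ columns. By Lemma~\ref{lem:graver}, it suffices to show that the product bounds its minors. Take a nonsingular square submatrix. At most $r_i$ of its rows belong to $v_i$, and each column has at most one nonzero entry in these rows.

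If a row of $v_1$ has a single nonzero entry, delete this row and the column of that entry. The absolute value of the determinant is unchanged. We may therefore assume that every row of $v_1$ has at least two nonzero entries. If the submatrix has order $k$, then $k\leq k/2+R$, so $k\leq2R$.

The rows of $v_1$ and $v_2$ form a submatrix of the incidence matrix of a bipartite multigraph, which is totally unimodular. Write each of the other rows as a sum of unit vectors and expand the determinant by multilinearity. Every term is $0$ or $\pm1$. So the absolute value of the determinant is at most the product of the row sums over the rows of $v_3,\ldots,v_n$. The row sums $s$ belonging to $v_i$ add up to at most $k$. By the inequality of arithmetic and geometric means, they satisfy $\prod s\leq\prod(1+s)\leq(1+k/r_i)^{r_i}$.
\end{proof}

\begin{example}
Deleting the edge $a-b$ from $B_n$ gives a triangle-free graph $G$. Taking $v_1=a$ and $v_2=b$ in Proposition~\ref{prop:trianglefree} yields $\Gamma(I_G)\leq2^{O(n^2)}$. So this one edge is responsible for the doubly exponential degree in Theorem~\ref{thm:planar}.
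\end{example}

\begin{proof}[Proof of Theorems~\ref{thm:apex} and~\ref{thm:tree}]
The lower bound in Theorem~\ref{thm:apex} is Proposition~\ref{prop:apexlower}. For trees, attach leaves to a path on three vertices so that each of the three has degree at least $\lfloor(n+1)/3\rfloor$, and apply Proposition~\ref{prop:treelower}.

For the upper bounds, recall that any $k$ vertices of a tree on $n'$ vertices have degree sum at most $n'+k-2$. Write $d_i=\deg v_i$. If $G$ is a tree, list its vertices by decreasing degree and put $\theta=1/3$. Then
\[
2d_2+d_3\leq n+1\qquad\text{and}\qquad d_4\leq(n+2)/4.
\]
If $G$ is a triangle-free graph as in Theorem~\ref{thm:apex}, let $v_1$ be the additional vertex, list the others by decreasing degree in $G$, and put $\theta=1/2$. Any $k$ of the others have degree sum at most $n+2k-3$, so
\[
d_2+d_3\leq n+1\qquad\text{and}\qquad d_4\leq(n+3)/3.
\]
In both cases $d_3=\theta(n+1)-j$ for a real number $j\geq0$, and $d_2\leq\theta(n+1)+j$. Put $\kappa=2^{\theta(n+1)}$. Then $n^22^{d_4}=o(\kappa)$, so $R\leq3\cdot2^j\kappa$ for large $n$. Consequently
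\[
r_3\log_2\Bigl(1+\frac{2R}{r_3}\Bigr)\leq2^{-j}\kappa\log_2(1+6\cdot4^j)=O(\kappa),
\]
uniformly in $j$. The factors with $i\geq4$ in Proposition~\ref{prop:trianglefree} contribute $O(n^22^{d_4})$ to the logarithm, and $(n!)^2$ contributes $O(n\log n)$. Hence $\log_2\Gamma(I_G)=O(2^{\theta n})$, as required.

Finally, let $T$ be any tree with $d_3\geq5$. Proposition~\ref{prop:treelower} gives $\log_2\Gamma(I_T)\geq\lfloor2^{d_3-3}/3\rfloor\geq2^{d_3-6}$. Proposition~\ref{prop:trianglefree} gives $\log_2\Gamma(I_T)=O(n^22^{d_3})$. Taking logarithms once more finishes the proof.
\end{proof}

\section{Quasi-Independence Gluing and Future Directions}\label{sec:future}

Our constructions also limit the method of \cite{HJPS}. For a set $Q$ of pairs of indices, the gluing $I\times_QJ$ is the preimage of $I+J$ under the map $z_{jk}\mapsto x_jy_k$, where $(j,k)\in Q$. For toric ideals, it is the toric ideal of the matrix whose columns are the pairs of columns indexed by $Q$ \cite[Corollary 3.11]{HJPS}. Suppose that $I$ and $J$ have Gr\"obner bases that are \emph{weakly $Q$-homogeneous} in the sense of \cite[Definition 3.1]{HJPS}. By \cite[Corollary 3.8]{HJPS}, the ideal $I\times_QJ$ then has a Gr\"obner basis with two kinds of elements. These are lifts of elements of the two bases, which keep their degrees, and binomials of cycles in the bipartite graph with edge set $Q$.

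Let $T_n$ be the tree obtained from $H_n$ by splitting $h$ into leaves, one for each edge at $h$. Let $T_n'$ be the star formed by the edges at $h$. A DAG with skeleton $H_n$ induces orientations of $T_n$ and $T_n'$. Let $Q$ be the set of the resulting pairs of imsets.

\begin{corollary}
We have $I_{H_n}=I_{T_n}\times_QI_{T_n'}$ and $I_{T_n'}=0$. For large $n$, any weakly $Q$-homogeneous Gr\"obner basis of $I_{T_n}$, if one exists, has degree $2^{\Omega(2^{n/2})}$.
\end{corollary}

\begin{proof}
Leaves always have state $*$. Up to constant rows, a column of the state matrix of $H_n$ is therefore a column for $T_n$ stacked on a column for $T_n'$. This gives the first equation. An imset of the star is determined by the state of its center, so $I_{T_n'}$ is the zero ideal in at most $2^n$ variables. The cycle binomials of $Q$ thus have degree at most $2^n$. For large $n$ this is less than the bound in Proposition~\ref{prop:apexlower}, so that bound must be reached by a lift.
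\end{proof}

So a single gluing of a tree ideal with a zero ideal can already force doubly exponential degrees. Our bounds leave the constant in the exponent undetermined.

\begin{problem}
Decide whether $2^{-n}\log_2\mu(I_n)$ converges, and if so find the limit. By Theorem~\ref{thm:main}, its limit points lie in $[\varepsilon,2]$.
\end{problem}

The argument of Section~\ref{sec:upper} controls only the term orders that come from flows. For arbitrary term orders, one can apply Lemma~\ref{lem:graver} and Hadamard's inequality to the vectors $s_\cg$, which have length at most $2n$. This gives only $\Gamma(I_G)\leq2^{O(2^n\log n)}$. Also, our upper bound in Theorem~\ref{thm:apex} uses the absence of triangles.

\begin{question}
Is $\Gamma(I_G)\leq2^{O(2^n)}$ for all graphs $G$ on $n$ vertices? Does the upper bound on $\mu(I_G)$ in Theorem~\ref{thm:apex} remain true when triangles are allowed?
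\end{question}

\begin{thebibliography}{99}

\bibitem{AK}
H.~L. Abbott and M.~Katchalski.
On the construction of snake in the box codes.
\emph{Utilitas Math.}, 40:97--116, 1991.

\bibitem{CHP}
J.~I. Coons, B.~Hollering, and N.~Chakrabarty Paul.
Polyhedral geometry of degree-bounded characteristic imset polytopes.
arXiv:2611.09633, 2026.

\bibitem{DO}
J.~A. De Loera and S.~Onn.
Markov bases of three-way tables are arbitrarily complicated.
\emph{J. Symbolic Comput.}, 41(2):173--181, 2006.

\bibitem{HJPS}
B.~Hollering, J.~Johnson, I.~Portakal, and L.~Solus.
Toric ideals of characteristic imsets via quasi-independence gluing.
arXiv:2209.01834, 2022.

\bibitem{HJS}
B.~Hollering, J.~Johnson, and L.~Solus.
Hyperplane representations of interventional characteristic imset polytopes.
arXiv:2404.18500, 2024.

\bibitem{JS}
J.~Johnson and P.~Semnani.
Characteristic imsets for cyclic linear causal models and the Chickering ideal.
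arXiv:2506.13407, 2025.

\bibitem{LRSa}
S.~Linusson, P.~Restadh, and L.~Solus.
Greedy causal discovery is geometric.
\emph{SIAM J. Discrete Math.}, 37(1):233--252, 2023.

\bibitem{LRSb}
S.~Linusson, P.~Restadh, and L.~Solus.
On the edges of characteristic imset polytopes.
arXiv:2209.07579, 2022.

\bibitem{OHH}
H.~Ohsugi, J.~Herzog, and T.~Hibi.
Combinatorial pure subrings.
\emph{Osaka J. Math.}, 37(3):745--757, 2000.

\bibitem{PTV}
S.~Petrovi\'c, A.~Thoma, and M.~Vladoiu.
Hypergraph encodings of arbitrary toric ideals.
\emph{J. Combin. Theory Ser. A}, 166:11--41, 2019.

\bibitem{SHL}
M.~Studen\'y, R.~Hemmecke, and S.~Lindner.
Characteristic imset: a simple algebraic representative of a Bayesian network structure.
In \emph{Proceedings of the 5th European Workshop on Probabilistic Graphical Models}, pages 257--264, 2010.

\bibitem{Stu}
B.~Sturmfels.
\emph{Gr\"obner Bases and Convex Polytopes}.
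University Lecture Series 8, American Mathematical Society, 1996.

\bibitem{SW}
B.~Sturmfels and V.~Welker.
Commutative algebra of statistical ranking.
\emph{J. Algebra}, 361:264--286, 2012.

\bibitem{Sul}
S.~Sullivant.
Toric fiber products.
\emph{J. Algebra}, 316(2):560--577, 2007.

\bibitem{Woj}
J.~Wojciechowski.
A new lower bound for snake-in-the-box codes.
\emph{Combinatorica}, 9(1):91--99, 1989.

\bibitem{YM}
C.~Yuan and B.~Malone.
Learning optimal Bayesian networks: a shortest path perspective.
\emph{J. Artificial Intelligence Res.}, 48:23--65, 2013.

\end{thebibliography}

\end{document}
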